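# Concave Quantile Markov Decision Processes: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile Markov decision process (QMDP) asks for a policy that maximizes a given quantile of the cumulative reward. Dynamic programming solves the problem when the states can be enumerated, which is rarely possible in large systems. In this paper we consider QMDPs whose cumulative reward is concave and Lipschitz in the actions, with arbitrarily dependent disturbances available through a simulator. Although the quantile objective remains nonconvex, we approximate all optimal quantiles, and run near-optimal policies, in time polynomial in both the dimension and the horizon at every fixed accuracy. The main tool is a compression theorem: every policy is nearly dominated, scenario by scenario, by one that makes a bounded number of binary decisions. For a fixed tolerance in the quantile level, the running time has a factor $2^{2^{\tilde O(1/\varepsilon)}}$ in the reward tolerance $\varepsilon$. We show that $2^{2^{o(1/\varepsilon)}}$ is impossible under the randomized exponential time hypothesis. The method also extends to conditional value at risk (CVaR) and to nonconvex distortion criteria.

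## 1. Introduction

Many sequential decisions are judged by the outcome that they secure with a stated probability. A reservoir operator may care about the revenue reached in nineteen years out of twenty, and a trading desk about its value at risk. Such criteria are quantiles of a cumulative reward.

Li, Zhong, and Brandeau (2022) developed dynamic programming for this objective. By adding the quantile level to the state, they compute the optimal value at every level in one backward pass. Their algorithm visits every state and action, so a discretized system with many stocks, assets, or demand signals is out of its reach. They identified very large problems as a direction for further research.

For the expected reward, convexity offers a way around enumeration. If the reward is concave in the actions, its expectation is concave in the policy, and gradient methods apply. This argument fails for quantiles. A quantile maximizer must choose which scenarios to give up, and may revise that choice after each of exponentially many histories.

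In this paper, we show that this nonconvex choice can be expressed by a number of binary decisions that depends only on the accuracy. The rest of the policy can be reconstructed by simulation and convex optimization. A concave QMDP of any size thus reduces to one of bounded depth with two actions, to which the recursion of Li et al. applies.

### 1.1. Main Contributions

We contribute an algorithm, the structural result behind it, and lower bounds for both. Reward errors are measured on the usual scale of nonsmooth optimization, $\Lambda=GD$, where $G$ is a Lipschitz constant of the reward and $D$ bounds the diameter of the set of action sequences.

**Approximation scheme.** Theorem 1 computes the optimal quantile curve within $\varepsilon\Lambda$ in reward and $\delta$ in level, and gives policies with the corresponding guarantee. It uses
$$T^{O(1/(\varepsilon\delta))}\,2^{2^{\tilde O(1/(\varepsilon\delta))}}$$
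simulator calls, oracle calls, and vector operations, where $T$ is the horizon and $\tilde O$ hides one logarithmic factor. This count does not depend on the dimension. The benchmark is the best randomized, history-dependent policy. We assume no independence, mixing, or density for the disturbances. For linear dynamics with Lipschitz stage rewards, the number of simulator calls is linear in $T$ (Theorem 4).

**Compression of policies.** Theorem 2 constructs a single random decoder that turns $K=2^{\tilde O(1/\alpha)}$ sequentially chosen bits into a sequence of actions. For every policy, the bits can be chosen so that the expected shortfall from that policy's realized reward is at most $\alpha\Lambda$. The comparison is made on the same scenario, so it controls all quantiles at once.

**Lower bounds.** Theorem 3 shows that $2^{\Omega(1/\alpha)}$ bits are necessary. Under the randomized exponential time hypothesis, it also shows that the double exponential in $1/\varepsilon$ cannot be avoided by any algorithm. Both statements hold for linear dynamics driven by fair coins.

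### 1.2. Other Related Literature

To our knowledge, no earlier algorithm approximates optimal quantiles in this generality in time polynomial in both dimension and horizon. Later work on QMDPs has clarified the quantile decomposition and developed learning algorithms for finite models (Hau et al. 2023, 2025). Alipour-Vaezi et al. (2026) showed that exact quantile evaluation is PP-hard even with two states. Jiang and Powell (2018) developed approximate dynamic programming for nested quantile-based criteria, which differ from quantiles of the cumulative reward.

In stochastic programming, sampled scenario trees grow exponentially with the horizon (Shapiro and Nemirovski 2005), as do the sparse sampling trees of Kearns et al. (2002). Halman and Nannicini (2018) gave a fully polynomial scheme for expected cost with a scalar state. The closest results for long horizons are those of Zhang and Jaillet (2025) and Cetin et al. (2025). They run gradient methods in policy space and evaluate the iterates recursively, only at the histories that are needed. We use their idea of recursive evaluation. Their guarantees concern expected-value problems that are convex in the policy, or convex relaxations of such problems, and do not cover quantiles.

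For probability objectives, Nemirovski and Shapiro (2006) developed conservative convex approximations, and Swamy (2008) gave approximation algorithms for two-stage problems with sampling access. With one period and a linear reward, our problem is essentially agnostic proper learning of a halfspace with a margin. That problem is singly exponential in a power of the inverse margin (Ben-David and Simon 2000, Diakonikolas et al. 2019). Our results show that passing to arbitrarily many periods costs one more exponential.

Several ingredients of our construction are standard:

- Alternating scenario-wise proximal steps with conditional expectations comes from progressive hedging (Rockafellar and Wets 1991).
- We use smoothing and acceleration (Nesterov 2005, Auslender and Teboulle 2006) with inexact gradients (d'Aspremont 2008).
- We use exponential weights (Freund and Schapire 1997) and one-bit Gaussian measurements (Plan and Vershynin 2013).

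The simulation of a short hidden label is reminiscent of Jetchev and Pietrzak (2014). Our key step, Lemma 2, estimates conditional expectations involving such a label at all periods, using a bounded number of nonanticipative bits.

### 1.3. Illustration of Policy Compression

Suppose that a decision maker sees a fair sign $s_t$ before choosing $a_t\in[-1,1]$. The reward is $\sigma T^{-1}\sum_t s_ta_t$, where the fair sign $\sigma$ is revealed at the end. Every policy has mean zero. The optimal quantile is $1$ at levels above $1/2$, and attaining it requires reacting to every $s_t$. Holding actions fixed over blocks of periods therefore fails.

Nevertheless, only the accumulated bet $T^{-1}\sum_t s_ta_t$ matters. Divide time into $K$ blocks and play $a_t=b_js_t$ in block $j$. By choosing each sign $b_j$ to correct the current discrepancy, we can track the bet of any policy within $O(1/K)$. The decoder handles the routine reaction to $s_t$, and the bits express the attitude toward risk. Theorem 2 finds such a division for every concave reward.

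Section 2 gives the model, and Section 3 states the main results. Section 4 presents the algorithms and lower bounds. Section 5 contains extensions, and Section 6 concludes.

## 2. Markov Decision Process

Consider a system $S_{t+1}=f_t(S_t,a_t,w_t)$, $t=0,\dots,T-1$, with fixed initial state. The disturbance $w_t$ is observed after the action $a_t$ is taken. Eliminating the states, we write the cumulative reward as a function of the two sequences:
$$R(a,w)=r_T(S_T)+\sum_{t=0}^{T-1}r_t(S_t,a_t,w_t).$$
A policy $\pi$ chooses $a_t$ as a function of $w_{<t}=(w_0,\dots,w_{t-1})$ and a random seed independent of $w$. We write $a^\pi$ for its action sequence and $|\cdot|$ for the Euclidean norm. All spaces are standard Borel, and all maps are measurable.

### 2.1. Assumptions

**Assumption 1 (Concave Model).**

(a) The law of $w$ does not depend on the actions. Given a prefix $w_{<t}$ and an independent seed, a simulator returns a complete path from the conditional law given that prefix.

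(b) The action $a_t$ lies in a compact convex set $A_t\subset\mathbb R^d$ of diameter at most $D_t>0$, onto which we can project. We put $A=\prod_tA_t$ and $D^2=\sum_tD_t^2$.

(c) For every $w$, the function $R(\cdot,w)$ is concave on $A$. An oracle returns its value and a supergradient of norm at most $G\,\Gamma(w)$, where $G>0$ and $\mathbb E\,\Gamma(w)^2\le1$.

Part (a) allows arbitrary dependence across periods. Concavity holds, for example, when the dynamics are affine in the state and action and the stage rewards are concave. A minimum of concave functions is concave, so the model also covers the probability of satisfying many convex constraints jointly.

We set $\Lambda=GD$. An *operation* is a simulator call, an oracle call, a projection, a random draw, or an elementary operation on real numbers or vectors in $\mathbb R^d$. Upper bounds use exact real arithmetic, as is customary in convex optimization.

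## 3. Concave Quantile Markov Decision Process

In this section, we state the approximation theorem and the compression theorem on which it rests. Proofs are collected in the Appendix.

### 3.1. Quantile Objective and Main Result

**Definition 1.** For $\tau\in(0,1)$, let $Q_\tau(X)=\inf\{x:\mathbb P(X\le x)\ge\tau\}$. The optimal value function is
$$v(\tau)=\sup_\pi Q_\tau\big(R(a^\pi,w)\big).$$

The value is finite, because changing the actions changes the reward by at most $\Lambda\Gamma(w)$.

**Theorem 1 (Approximation Scheme).** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1/2)$. A randomized algorithm performs each of the following tasks in $T^{O(1/(\varepsilon\delta))}\,2^{2^{\tilde O(1/(\varepsilon\delta))}}$ operations.*

*(a) It outputs a step function $\hat v$ such that, with probability at least $1-\delta$,*
$$v(\tau-\delta)-\varepsilon\Lambda\le\hat v(\tau)\le v(\tau+\delta)\qquad\text{for all }\tau\in(\delta,1-\delta).$$

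*(b) Given $\tau\in(\delta,1)$, it executes a policy $\pi$ with*
$$Q_\tau\big(R(a^\pi,w)\big)\ge v(\tau-\delta)-\varepsilon\Lambda .$$

In (b), the quantile accounts for all of the algorithm's randomness. Some tolerance in the level is unavoidable with a simulator, since an arbitrarily small change in a probability can make a quantile jump.

### 3.2. Compression of Policies

**Definition 2.** A *$K$-bit decoder* consists of periods $t_1\le\dots\le t_K$ and a map $(b,w)\mapsto\Psi(b,w)\in A$, where $b\in\{-1,1\}^K$. The action $\Psi_t(b,w)$ may depend only on $w_{<t}$ and the bits $b_j$ with $t_j\le t$. A *bit policy* chooses $b_j$ as a function of $w_{<t_j}$ and a seed independent of $w$.

A decoder and a bit policy together form a policy for the original system.

**Theorem 2 (Policy Compression).** *Let Assumption 1 hold, let $\alpha\in(0,1)$, and put $L=\lceil9/\alpha\rceil$. There is a random $K$-bit decoder $\Psi$, with*
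$$K\le L(L^8+1)^L,$$
*that can be evaluated in $T^{L+2}2^{O(K)}$ operations and has the following property. For every policy $\pi$, there is a bit policy such that*
$$\mathbb E\big[R(a^\pi,w)-R(\Psi(b,w),w)\big]^+\le\alpha\Lambda. \tag{1}$$
*The decoder is drawn independently of $\pi$ and its seed. The bit policy may use the random draws of both.*

Because of the positive part in (1), a gain on one scenario cannot offset a loss on another. The bit policy in the theorem need not be efficiently computable. Only its existence matters, since we will optimize over bit policies directly.

## 4. Algorithms and Computational Aspects

We first construct the decoder, then solve the compressed QMDP, and finally give the lower bounds.

### 4.1. Algorithm for Constructing the Decoder

We normalize the problem as follows. Translate each $A_t$ to contain $0$, divide $a_t$ by $D_t$, and divide $R$ by $\Lambda$. Put $p_t=D_t^2/D^2$ and
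$$\langle a,a'\rangle=\sum_tp_t\,a_t\cdot a'_t,\qquad \|a\|^2=\langle a,a\rangle .$$
Now $\sum_tp_t=1$, every action satisfies $|a_t|\le1$, and $A$ has diameter at most $1$. The reward is $\Gamma(w)$-Lipschitz in $\|\cdot\|$. Projection onto $A$ acts separately on each period. Let $\eta=L^{-4}$.

**Scenario problems.** For $y\in A$ and $\nu\in[0,1]$, define
$$P_\nu(y,w)=\operatorname*{arg\,min}_{a\in A}\Big\{\tfrac12\|a-y\|^2-\nu R(a,w)\Big\}.$$
Let $\hat P_\nu(y,w)$ be the result of $\eta^{-2}$ steps
$$a\leftarrow\operatorname{proj}_A\big(a-\eta(a-y-\nu g)\big),$$
started at $y$, where $g$ is a supergradient at $a$ for the inner product above. For use in Section 5.1, we also allow a random $g$, with a fresh seed at each step, that satisfies
$$\|g\|\le\Gamma(w),\qquad R(a',w)-R(a,w)\le\langle\mathbb E g,a'-a\rangle+\eta\quad(a'\in A). \tag{2}$$
The expectation in (2) is over that seed. All such seeds are drawn once, as part of the decoder.

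**Lemma 1.** *We have $\|P_\nu(y,w)-P_{\nu'}(y,w)\|\le|\nu-\nu'|\Gamma(w)$. If $(\nu,y,w)$ is independent of the seeds in (2), then $\mathbb E\|\hat P_\nu(y,w)-P_\nu(y,w)\|^2\le4\eta$.*

**Conditional expectations with a hidden label.** Solutions of scenario problems anticipate the future, so we need their conditional expectations. The difficulty is that they also depend on future bits, whose law the decoder does not know. We treat those bits as a hidden label.

Let $\Theta$ be a finite set of labels, and let $\phi(\theta,w)\in A$ be known for every $\theta\in\Theta$ and every path $w$. The following estimator uses $n$ bits.

Partition $[0,1)$ into consecutive intervals $I_0,\dots,I_{T-1}$ of lengths $p_t$. Let $p_{jt}$ be the length of $I_t\cap[(j-1)/n,j/n)$. Independently for $j=1,\dots,n$, draw a period $t_j$ with $\mathbb P(t_j=t)=np_{jt}$ and an independent standard Gaussian vector $\xi_j\in\mathbb R^d$. Given bits $b_1,\dots,b_n$, define for any path $w'$ a distribution on $\Theta$ and its mean:
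$$q_j(\theta\mid w')\propto\exp\Big(\eta\sum_{i<j}b_i\,\xi_i\cdot\phi_{t_i}(\theta,w')\Big),\qquad
\bar\phi^{\,j}(w')=\sum_\theta q_j(\theta\mid w')\phi(\theta,w').$$
For each $t$, draw $1/\eta$ simulator seeds in advance, and let $w^{t,l}$ be the continuation of $w_{<t}$ produced by seed $l$. The estimate is
$$h_t=\eta\sum_{l=1}^{1/\eta}\sum_{j=1}^n\frac{p_{jt}}{p_t}\,\bar\phi^{\,j}_t(w^{t,l}). \tag{3}$$
If $p_{jt}>0$ and $i<j$, then $t_i\le t$. Hence $h_t$ uses only information available at period $t$.

Write $\mathbb E_t$ for integration over $w_{\ge t}$ given $w_{<t}$, with all other randomness held fixed.

**Lemma 2.** *Let $\phi$ depend on a random element $\omega$, where $\omega$, $w$, and the estimator's draws are independent. Let $\theta^*=\theta^*(w,\omega)\in\Theta$ be arbitrary. If $n\ge\eta^{-2}\ln|\Theta|$, then each $b_j$ can be chosen as a function of $w_{<t_j}$, $\omega$, $(t_i,\xi_i)_{i\le j}$, and private coins so that*
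$$\sum_tp_t\,\mathbb E\big|h_t-\mathbb E_t\phi_t(\theta^*,w)\big|^2\le9\eta .$$

The idea is that each bit reports a random projection of the current estimation error. A large error moves weight toward the true label. The total progress available is $\ln|\Theta|$, whatever the horizon or dimension.

**Algorithm 1 (Decoder).** Set $x^0=z^0=0$ and $K_0=0$. For $k=0,\dots,L-1$:

1. Put $\beta_k=2/(k+2)$ and $y^k=(1-\beta_k)x^k+\beta_kz^k$. This is a function of $w$ and the $K_k$ bits introduced so far.
2. Put $\Theta_k=\{0,\eta,2\eta,\dots,1\}\times\{-1,1\}^{K_k}$ and $\phi((\nu,b'),w)=\hat P_\nu(y^k(b',w),w)$.
3. Form $h^k$ by (3), using fresh draws and $n_k=L^8(K_k+L)$ new bits. Put $K_{k+1}=K_k+n_k$.
4. Set
$$z^{k+1}=\operatorname{proj}_A\big(z^k+(h^k-y^k)/\beta_k\big),\qquad x^{k+1}=(1-\beta_k)x^k+\beta_kz^{k+1}.$$

Return $\Psi=x^L$, with the $K=K_L$ bits ordered by their periods.

The algorithm defines functions, which are evaluated recursively when needed. Each round treats all bits of earlier rounds as part of its label. This is why the number of bits grows geometrically.

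### 4.2. Algorithm for Solving the QMDP

Fix a decoder and put $Y(b,w)=R(\Psi(b,w),w)$, $t_0=0$, and $t_{K+1}=T$. For a loss $c:\mathbb R\to[0,1]$, set $W_{K+1}=c(Y)$ and
$$U_j(b_{\le j},w_{<t_j})=\mathbb E\big[W_{j+1}(b_{\le j},w_{<t_{j+1}})\mid w_{<t_j}\big],\qquad W_j=\min_{b_j}U_j . \tag{4}$$
By backward induction, $U_0$ is the least expected loss of a bit policy. Following Kearns et al. (2002), define $\hat U_j$ by recursively replacing each expectation with an average over $N$ simulated continuations.

**Lemma 3.** *Put $e=2^K/\sqrt N$. At every history, $\mathbb E|\hat U_j-U_j|\le e$. The greedy bit policy, which minimizes a fresh estimate $\hat U_j$ at each decision, has expected loss at most $U_0+2Ke$.*

For $c=\mathbf 1_{(-\infty,x]}$, denote $U_0$ by $F_\Psi(x)$ and $\hat U_0$ by $\hat F_\Psi(x)$, using one sampled tree for all $x$. In terms of quantiles, the sampled recursion is that of Li et al. (2022). Each node holds a sorted list of rewards. A chance node merges its children's lists, and a decision node takes their entrywise maximum.

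**Algorithm 2 (All Quantiles).** Put $m=\lceil10/\delta\rceil$, $s=1/m$, and $J=\lceil2\log_2m\rceil$.

1. Draw $J$ independent decoders with $\alpha=\varepsilon s/4$.
2. For each decoder, sample a tree with $N=4^K(2m^3JK)^2$.
3. Output the quantile function $\hat v$ of $\hat F=\min_\Psi\hat F_\Psi$.
4. To execute a policy for level $\tau$, put $x=\hat v(\tau-6s)$. Choose a decoder minimizing the left limit $\hat F_\Psi(x-)$, and run its greedy bit policy for the loss $\mathbf 1_{(-\infty,x)}$.

### 4.3. Complexity Lower Bounds

One exponential in Theorem 1 comes from the number of bits, and the other from optimizing over them. Both are needed.

**Theorem 3 (Lower Bounds).** *The following statements hold even for linear dynamics, piecewise linear concave rewards, box action sets, and disturbances consisting of independent fair coins.*

*(a) Fix $\delta=1/400$. Suppose that a randomized algorithm meets the guarantee of Theorem 1(a) on explicit rational instances of bit size $B$ in time $B^{2^{o(1/\varepsilon)}}$. Then every problem in NP has a randomized algorithm with running time $2^{n^{o(1)}}$ on inputs of length $n$. In particular, the randomized exponential time hypothesis fails.*

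*(b) For every $\alpha\le1/24$, there is an instance on which every random decoder with property (1) has $K\ge2^{\lfloor1/(24\alpha)\rfloor}/6$.*

In the construction, the first action is a table with about $2^T$ entries. In each period nature discards half of the table, and the decision maker must copy the other half. A single surviving entry determines the reward, yet enforcing the copying requires only $\Lambda=O(T)$.

Concavity cannot simply be dropped from Theorem 1. The multilinear extension of the fraction of satisfied clauses in a 3-CNF formula is a deterministic reward with $\Lambda=3$ after rescaling coordinates. Approximating its maximum is NP-hard at a fixed accuracy (Håstad 2001).

## 5. Extensions

We now improve the dependence on the horizon for linear systems and treat other risk criteria.

### 5.1. Linear Dynamics

Suppose that
$$R(a,w)=\sum_{i=1}^Ir_i\Big(\sum_tM_{it}(w)a_t,\;w\Big), \tag{5}$$
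where each $r_i(\cdot,w)$ is concave and 1-Lipschitz on a Euclidean space. Suppose also that the matrices $M_{it}(w)$ have operator norms at most known constants $c_{it}$. Affine dynamics with bounded coefficient matrices and Lipschitz concave stage rewards have this form. We assume access to the matrices and to values and supergradients of each $r_i$.

**Theorem 4 (Linear Dynamics).** *For rewards of the form (5), the guarantees of Theorem 1 hold with $\Lambda=\sum_{i,t}c_{it}D_t$, using $T\cdot2^{2^{\tilde O(1/(\varepsilon\delta))}}$ simulator calls. The remaining work is $2^{2^{\tilde O(1/(\varepsilon\delta))}}$ times a polynomial of fixed degree in $T$, $I$, and the dimensions.*

The proof subsamples the sums in (5), as Cetin et al. (2025) do for packing problems.

### 5.2. Conditional Value at Risk and Other Criteria

Compression also approximates the entire set of attainable reward distributions in the sense of stochastic dominance.

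**Theorem 5 (Reward Distributions).** *Let Assumption 1 hold with $0\le R\le\Lambda$. There is an explicit list of $(1/\delta)^{O(1/\varepsilon)}$ randomized policies, each executable within the bound of Theorem 1, with the following property. For every policy $\pi$, some mixture $\pi'$ of the listed policies satisfies*
$$\mathbb P^{\pi'}(R\le x-2\varepsilon\Lambda)\le\mathbb P^\pi(R\le x)+\delta\qquad\text{for all }x.$$

Consider a distortion criterion
$$\int_0^\Lambda\big[1-\psi(\mathbb P^\pi(R\le x))\big]\,dx,$$
where $\psi$ is a continuous nondecreasing map of $[0,1]$ onto itself. Lower-tail CVaR corresponds to $\psi(u)=\min(u/\tau,1)$. Nonconvex probability weightings are also included.

Replacing $\pi$ with $\pi'$ loses at most $(2\varepsilon+\omega_\psi(\delta))\Lambda$, where $\omega_\psi$ is the modulus of continuity. We can estimate the listed distributions by simulation and search a grid of mixtures whose size is independent of $d$ and $T$. This gives a polynomial-time approximation scheme for each fixed criterion of this kind.

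## 6. Discussion

We have shown that, at fixed accuracy, concave QMDPs can be solved without exponential dependence on the dimension or the horizon. Their nonconvexity can be confined to a bounded decision tree. The logarithm of the number of binary decisions required is $1/\alpha$, up to a logarithmic factor.

The result classifies the complexity of the problem, and its constants are far too large for direct use. Theorem 3 indicates that a practical worst-case guarantee will need further structure. The error is additive on the scale $\Lambda$, so the guarantee is weak when the relevant variation in reward is much smaller than $\Lambda$. State constraints must be represented through concave Lipschitz penalties.

Two questions remain open. We do not know the optimal dependence on $\delta$. We also do not know whether the exponent of $T$ must grow with the accuracy when the reward is given only by an oracle.

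## Appendix. Proofs

Sections A.1–A.3 use the normalization of Section 4.1.

### A.1. Proof of Lemma 1

Let $H_\nu(a)=\frac12\|a-y\|^2-\nu R(a,w)$. Strong convexity gives
$$H_\nu(a)-H_\nu(P_\nu)\ge\tfrac12\|a-P_\nu\|^2\qquad(a\in A).$$
Apply this at $a=P_{\nu'}$, exchange $\nu$ and $\nu'$, and add. We obtain
$$\|P_\nu-P_{\nu'}\|^2\le(\nu-\nu')\big(R(P_\nu,w)-R(P_{\nu'},w)\big).$$
The Lipschitz bound gives the first claim.

By (2) and strong convexity,
$$\langle a-y-\nu\mathbb Eg,\;a-P_\nu\rangle\ge H_\nu(a)-H_\nu(P_\nu)+\tfrac12\|a-P_\nu\|^2-\eta\ge\|a-P_\nu\|^2-\eta .$$
Also, $\mathbb E\|a-y-\nu g\|^2\le\mathbb E(1+\Gamma)^2\le4$. Projection is nonexpansive, so the mean squared error $e_i$ after $i$ steps satisfies
$$e_{i+1}\le(1-2\eta)e_i+6\eta^2,\qquad e_0\le1.$$
After $\eta^{-2}$ steps it is at most $\exp(-2/\eta)+3\eta\le4\eta$. ∎

### A.2. Proof of Lemma 2

*One-bit measurements.* Let $|u|\le1$ and let $\xi$ be standard Gaussian. Choose $b=\operatorname{sign}(\xi\cdot u)$ with probability $(1+|u|)/2$, and the opposite sign otherwise. Use a fair coin if $u=0$. By rotational invariance,
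$$\mathbb E[b\xi]=\kappa u,\qquad\kappa=\sqrt{2/\pi}. \tag{6}$$

*Choice of bits.* Suppose that $b_1,\dots,b_{j-1}$ have been defined. For each $t$ with $p_{jt}>0$, these bits depend on $w$ only through $w_{<t}$. Define the residual
$$\rho_{jt}=\mathbb E_t\big[\phi_t(\theta^*,w)-\bar\phi^{\,j}_t(w)\big].$$
It has norm at most $2$ and does not depend on $(t_j,\xi_j)$. Choose $b_j$ by the rule above with $\xi=\xi_j$ and $u=\rho_{jt_j}/2$. This uses only the permitted information.

*Exponential weights.* On the true path $w$, put
$$X_j(\theta)=b_j\,\xi_j\cdot\phi_{t_j}(\theta,w),\qquad Z_j=\sum_\theta\exp\Big(\eta\sum_{i\le j}X_i(\theta)\Big).$$
Writing $q_j(\theta)$ for $q_j(\theta\mid w)$, we have
$$\ln\frac{Z_j}{Z_{j-1}}\le\sum_\theta q_j(\theta)\big(e^{\eta X_j(\theta)}-1\big)\le\sum_\theta q_j(\theta)\big(\eta X_j(\theta)+2\cosh(\eta X_j(\theta))-2\big).$$
The hyperbolic cosine does not depend on $b_j$. Given $w$, $\omega$, $t_j$, and all earlier draws, $\xi_j\cdot\phi_{t_j}(\theta,w)$ is centered Gaussian with variance at most one. Hence the conditional mean of $2\cosh(\eta X_j(\theta))-2$ is at most $2(e^{\eta^2/2}-1)\le2\eta^2$.

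Since $Z_0=|\Theta|$ and $\ln Z_n\ge\eta\sum_jX_j(\theta^*)$, summing gives
$$\sum_j\mathbb E\Big[b_j\,\xi_j\cdot\big(\phi_{t_j}(\theta^*,w)-\bar\phi^{\,j}_{t_j}(w)\big)\Big]\le\frac{\ln|\Theta|}{\eta}+2n\eta\le3n\eta .$$
In the $j$th term, first integrate over $\xi_j$ and its private coin using (6), and then over $t_j$. By the tower property, the term equals
$$\frac{\kappa n}2\sum_tp_{jt}\,\mathbb E\Big[\rho_{jt}\cdot\big(\phi_t(\theta^*,w)-\bar\phi^{\,j}_t(w)\big)\Big]=\frac{\kappa n}2\sum_tp_{jt}\,\mathbb E|\rho_{jt}|^2 .$$
Consequently,
$$\sum_{j,t}p_{jt}\,\mathbb E|\rho_{jt}|^2\le6\eta/\kappa\le8\eta. \tag{7}$$

*Sampling error.* The bits do not depend on the simulator seeds in (3). Conditional on everything except those seeds, $h_t$ averages $1/\eta$ independent vectors of norm at most one. Its variance is therefore at most $\eta$, and its mean is
$$\sum_j\frac{p_{jt}}{p_t}\,\mathbb E_t\bar\phi^{\,j}_t(w)=\mathbb E_t\phi_t(\theta^*,w)-\sum_j\frac{p_{jt}}{p_t}\rho_{jt}.$$
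Jensen's inequality and (7) bound the weighted mean squared error by $8\eta+\eta$. ∎

### A.3. Proof of Theorem 2

*Size and cost.* By induction and the observation after (3), all of $x^k,y^k,z^k$ are nonanticipative. Thus Algorithm 1 returns a decoder. The identity
$$K_{k+1}+L=(L^8+1)(K_k+L)$$
gives the bound on $K$. Since $L\ge9$, we have $\ln|\Theta_k|\le K_k+\ln(L^4+1)\le K_k+L$. Hence $n_k$ satisfies the hypothesis of Lemma 2.

Let $C_k$ be the cost of tabulating $(x^k,z^k)$ for all bit strings at one path. The next table requires this table at the given path and at $TL^4$ simulated paths. It also requires the scenario problems and weights on those paths. Therefore
$$C_{k+1}\le(1+TL^4)C_k+T^22^{O(K)},$$
and $C_L\le T^{L+2}2^{O(K)}$.

*Smoothing the shortfall.* Fix $\pi$ and write $a^*=a^\pi$. For each realization of $w$ and the policy's seed, define
$$\ell(a)=[R(a^*,w)-R(a,w)]^+,\qquad\Phi(y)=\min_{a\in A}\Big\{\ell(a)+\frac L2\|a-y\|^2\Big\}.$$
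The Moreau envelope $\Phi$ is convex and has an $L$-Lipschitz gradient $L(y-P^*(y))$, where $P^*(y)$ is the minimizer. Moreover,
$$\Phi(a^*)=0,\qquad \ell(y)\le\Phi(y)+\frac{\Gamma(w)^2}{2L}\quad(y\in A). \tag{8}$$
The inequality follows from $\ell(y)\le\ell(a)+\Gamma(w)\|a-y\|$.

We have $\ell(a)=\max_{\lambda\in[0,1]}\lambda(R(a^*,w)-R(a,w))$. The minimax theorem supplies a saddle point for the problem defining $\Phi(y)$. It follows that $P^*(y)=P_\nu(y,w)$ for some $\nu\in[0,1/L]$.

*Choice of bits.* Suppose that the bit policy has been defined for rounds before $k$. Let $b'$ be the complete string of those bits along the true path. Let $\nu^*$ be the first grid point minimizing $\|P_\nu(y^k,w)-P^*(y^k)\|$.

Apply Lemma 2 with $\theta^*=(\nu^*,b')$. Here $\omega$ consists of the seed of $\pi$, all draws and private coins of earlier rounds, and the oracle seeds of round $k$. The triple $(\nu^*,y^k,w)$ is independent of these last seeds. Lemma 1 therefore gives
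$$\big(\mathbb E\|\phi(\theta^*,w)-P^*(y^k)\|^2\big)^{1/2}\le2\sqrt\eta+\eta\le3\sqrt\eta .$$
The vector $z^{k+1}-a^*$ has norm at most one, and its $t$th component depends on $w$ only through $w_{<t}$. In its expected inner product with $\phi(\theta^*,w)$, we may thus replace each $\phi_t$ by $\mathbb E_t\phi_t$. Lemma 2 and the Cauchy–Schwarz inequality yield
$$\mathbb E\langle h^k-P^*(y^k),\;z^{k+1}-a^*\rangle\le6\sqrt\eta=6/L^2. \tag{9}$$

*Convergence.* Write $\beta=\beta_k$. Since $x^{k+1}-y^k=\beta(z^{k+1}-z^k)$, smoothness, convexity, and $\Phi(a^*)=0$ imply
$$\Phi(x^{k+1})\le(1-\beta)\Phi(x^k)+\beta L\langle y^k-P^*(y^k),z^{k+1}-a^*\rangle+\frac{L\beta^2}2\|z^{k+1}-z^k\|^2 .$$
The projection in Step 4 gives
$$\langle y^k-h^k,z^{k+1}-a^*\rangle\le\frac\beta2\Big(\|z^k-a^*\|^2-\|z^{k+1}-a^*\|^2-\|z^{k+1}-z^k\|^2\Big).$$
Put $u_k=\mathbb E\Phi(x^k)-6/L$ and $d_k=\mathbb E\|z^k-a^*\|^2\in[0,1]$. Combining these inequalities with (9), and multiplying by $(k+1)(k+2)$, gives
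$$(k+1)(k+2)u_{k+1}\le k(k+1)u_k+2L\,\frac{k+1}{k+2}\,(d_k-d_{k+1}).$$
The coefficients $(k+1)/(k+2)$ increase and are less than one. Summation by parts therefore gives $L(L+1)u_L\le2L$. By (8),
$$\mathbb E\,\ell(x^L)\le\frac2{L+1}+\frac6L+\frac1{2L}\le\frac9L\le\alpha .$$
Undoing the normalization proves (1). ∎

### A.4. Proof of Lemma 3

Let $e_j$ be the largest mean absolute error at depth $j$. An average of $N$ independent $[0,1]$-valued variables has mean absolute error at most $1/(2\sqrt N)$. The error in a minimum of two numbers is at most the sum of their errors. Hence
$$e_K\le\frac1{2\sqrt N},\qquad e_j\le2e_{j+1}+\frac1{2\sqrt N},$$
which gives $e_j\le2^K/\sqrt N$.

At a greedy decision, $U_j-W_j$ is at most the sum of the two estimation errors, so its mean is at most $2e$. By (4), the expected loss minus $U_0$ is the sum of these $K$ means. ∎

### A.5. Proof of Theorem 1

Bounded convergence in (4) shows that $F_\Psi$ and $\hat F_\Psi$ are distribution functions. It also shows that their left limits at $x$ are the values for the loss $\mathbf 1_{(-\infty,x)}$.

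*Quality of the decoders.* For $k=1,\dots,m-1$, choose a policy $\pi_k$ with
$$\mathbb P^{\pi_k}\big(R\le v(ks)-\varepsilon\Lambda/2\big)<ks.$$
By Theorem 2 and Markov's inequality, with probability at least $1/2$ a random decoder admits a bit policy whose expected shortfall from $\pi_k$ is at most $\varepsilon s\Lambda/2$. That shortfall exceeds $\varepsilon\Lambda/2$ with probability at most $s$. Thus, except with probability $m2^{-J}\le s$,
$$\min_\Psi F_\Psi\big(v(ks)-\varepsilon\Lambda\big)<(k+1)s\qquad(k=1,\dots,m-1). \tag{10}$$

*Quality of the trees.* Our choice of $N$ gives $e=1/(2m^3JK)$. For each decoder, apply Lemma 3 and Markov's inequality at the $ks$-quantiles of $F_\Psi$ and at their left limits. Except with probability $2mJe/s\le s$, all these errors are at most $s$. Monotonicity then gives
$$\sup_x|\hat F_\Psi(x)-F_\Psi(x)|\le2s\qquad\text{for every decoder}. \tag{11}$$

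*Part (a).* Assume (10) and (11). Every bit policy induces an admissible policy, so $F_\Psi(v(\tau+2s))\ge\tau+2s$ whenever $\tau+2s<1$. It follows that $\hat v(\tau)\le v(\tau+2s)$.

For $\tau>4s$, take $k=\lfloor\tau/s\rfloor-3$. Then $\hat F(v(ks)-\varepsilon\Lambda)<(k+3)s\le\tau$, and hence
$$\hat v(\tau)\ge v(\tau-4s)-\varepsilon\Lambda. \tag{12}$$
Since $10s\le\delta$, this proves (a).

*Part (b).* The decoder selected in Step 4 has $\hat F_\Psi(x-)\le\tau-6s$. Under (11), its greedy policy earns less than $x$ with probability at most $\tau-4s+2Ke\le\tau-3s$. By (12), $x\ge v(\tau-10s)-\varepsilon\Lambda$. Adding the probability that (10) or (11) fails gives
$$\mathbb P^\pi\big(R<v(\tau-\delta)-\varepsilon\Lambda\big)\le\tau-s<\tau,$$
which proves (b).

*Cost.* Each tree has at most $(2N)^{K+1}=2^{O(K^2)}$ leaves. We build at most $J+2K$ trees, and execution requires $T$ further decoder evaluations. Theorem 2 with $L=O(1/(\varepsilon\delta))$ gives the stated bound. ∎

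### A.6. Proof of Theorem 3

*The copying system.* Let $w_0,\dots,w_{T-1}$ be independent fair bits. The first action determines a table $y(a_0):\{0,1\}^T\to[-1,1]$, linear in $a_0$. Set $S_1=y(a_0)(w_0,\cdot)$. For $1\le t<T$, the action is any table $a_t:\{0,1\}^{T-t}\to[-1,1]$, and $S_{t+1}=a_t(w_t,\cdot)$. Thus $S_T$ is a scalar.

Let $m_t$ be the mean absolute entry of $a_t-S_t$. For a constant $C\ge1$, define
$$R=S_T-C\sum_{t=1}^{T-1}m_t .$$
This reward is concave in the actions. Put $\Delta_t=(a_t-S_t)(w_{\ge t})$. Under every policy,
$$S_T-y(a_0)(w)=\sum_{t=1}^{T-1}\Delta_t,\qquad\mathbb E_t|\Delta_t|=m_t. \tag{13}$$

Measure each table in the root-mean-square norm. In both applications below, $a_0$ carries a weighted Euclidean norm for which $y$ is nonexpansive and $A_0$ has diameter at most $2$. Each action set then has diameter at most $2$, and $R$ is $3C$-Lipschitz in each action separately. Rescaling coordinates gives $D=2\sqrt T$, $G=3C\sqrt T$, and $\Lambda=6CT$. If we round the scale factors up to powers of two, the data are rational and we may take $\Lambda=12CT$.

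*Part (a).* We use the following theorem of Håstad (2001). For formulas with exactly three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $9/10$ of the clauses.

Given such a formula with $M$ clauses, let $a_0$ assign a number in $[-1,1]$ to each variable. For each clause, with variables $i_1,i_2,i_3$, and each of its seven satisfying sign patterns $\sigma$, create the table entry
$$\tfrac13(\sigma_1a_{0,i_1}+\sigma_2a_{0,i_2}+\sigma_3a_{0,i_3}).$$
Pad with zeros to length $2^T$, where $7M\le2^T<14M$, and put $q=M/2^T>1/14$. Give each variable a weight equal to one third of the fraction of entries containing it. These weights sum to at most one, and $y$ is nonexpansive by Jensen's inequality. Take $C=1000$.

If the formula is satisfiable, choose a satisfying assignment and copy exactly. Then $R=1$ with probability $q$, so $v(\tau)\ge1$ for $\tau>1-q$.

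Suppose instead that at most $9M/10$ clauses can be satisfied. An entry exceeds $2/3$ only if all three variables have its prescribed signs. Hence every policy has $\mathbb P(y(a_0)(w)>2/3)\le0.9q$.

Let $\chi_t$ indicate that $m_1+\dots+m_t\le1/(6C)$. It is known at period $t$, so (13) gives
$$\mathbb E\sum_t\chi_t|\Delta_t|=\mathbb E\sum_t\chi_tm_t\le\frac1{6C}.$$
If $R>5/6$, then $S_T>5/6$ and every $\chi_t$ equals one. If also $y(a_0)(w)\le2/3$, then $\sum_t\chi_t|\Delta_t|>1/6$. Markov's inequality yields
$$\mathbb P(R>5/6)\le0.9q+1/C\le0.914q .$$
Thus $v(\tau)\le5/6$ for $\tau\le1-0.914q$.

Take $\tau=1-0.95q$ and $\varepsilon=1/(100CT)$. Then $\delta<0.036q$ and $\varepsilon\Lambda=0.12$. With probability at least $1-\delta$, the estimate $\hat v(\tau)$ is at least $0.88$ in the first case and at most $5/6$ in the second. The instance has size polynomial in $M$, and $1/\varepsilon=\Theta(\log M)$. The assumed algorithm therefore distinguishes the cases in time $2^{M^{o(1)}}$.

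*Part (b).* Let $T=\lfloor1/(24\alpha)\rfloor$ and $C=1$. Let $a_0$ be any table with entries in $[-1,1]$, and let $y$ be the identity. Replace the terminal reward $S_T$ by $\sigma S_T$, where $\sigma$ is a fair sign revealed after the last action. We have $\alpha\Lambda=6\alpha T\le1/4$.

For a table $x$ of signs, consider the policy that chooses $x$ and copies exactly. It earns $\sigma x(w)$. The shortfall of any other policy, averaged over $\sigma$, is at least
$$\tfrac12\Big(|x(w)-S_T|+\sum_tm_t\Big).$$
By (13), its expectation is at least
$$\tfrac12\,\mathbb E|x(w)-a_0(w)|=\tfrac12\big(1-2^{-T}\,\mathbb E[x\cdot a_0]\big).$$
Property (1) therefore requires $2^{-T}\mathbb E[x\cdot a_0]\ge1/2$ for every $x$.

Now draw $x$ uniformly and independently of the decoder. A fixed decoder has at most $2^K$ possible first actions. For each of them, $2^{-T}x\cdot a_0$ is centered sub-Gaussian with variance parameter at most $2^{-T}$. The expected maximum is at most $\sqrt{2K(\ln2)2^{-T}}$. Hence $K\ge2^T/(8\ln2)\ge2^T/6$. ∎

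### A.7. Proof of Theorem 4

Translate so that $0\in A_t$. Put $G_t=\sum_ic_{it}$ and $\Lambda_i=\sum_tc_{it}D_t$. Actions with $G_t=0$ and terms with $\Lambda_i=0$ can be ignored when constructing the decoder. Multiplying the $t$th action by $\sqrt{G_t/D_t}$ gives Assumption 1 with $G=D=\sqrt\Lambda$ and $\Gamma=1$. We describe an oracle satisfying (2) in the original coordinates.

Let $z_i=\sum_tM_{it}a_t$. For each $i$, draw $n=4\eta^{-2}$ independent periods with probabilities $c_{it}D_t/\Lambda_i$. Let $\hat z_i$ be the average of $\Lambda_iM_{it}a_t/(c_{it}D_t)$ over these periods. Each term has mean $z_i$ and norm at most $\Lambda_i$, so $\mathbb E|\hat z_i-z_i|\le\Lambda_i/\sqrt n$.

Let $s_i$ be a supergradient of $r_i(\cdot,w)$ at $\hat z_i$. For each $t$, independently draw $i$ with probability $c_{it}/G_t$, and put
$$g_t=G_tM_{it}^\top s_i/c_{it}.$$
Then $|g_t|\le G_t$. For any $a'\in A$, with $z_i'=\sum_tM_{it}a'_t$,
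$$\mathbb E\sum_tg_t\cdot(a'_t-a_t)=\sum_i\mathbb E\,s_i\cdot(z'_i-z_i)\ge R(a',w)-R(a,w)-2\sum_i\mathbb E|\hat z_i-z_i| .$$
The last term is at most $\eta\Lambda$. Thus (2) holds after normalization, and all accuracy proofs apply.

Each $g_t$ reads at most $n$ components of $a$. One component of $\hat P_\nu(y,w)$ therefore needs only $2^{\mathrm{poly}(L)}$ components of $y$. The estimate $h_t$ needs $\phi$ only at period $t$ and at the sampled periods, for $2^{O(K)}$ labels on $L^4$ paths.

A component in round $k+1$ consequently makes $2^{O(K)}$ calls to components in round $k$. One component of $\Psi$ uses $2^{O(KL)}$ simulator calls, and a complete evaluation uses $T2^{O(KL)}$. Execution needs only one component per period. Multiplying by the tree sizes in Section A.5 proves the theorem. ∎

### A.8. Proof of Theorem 5

Let $x_i=i\varepsilon\Lambda$ for $0\le i\le\lceil1/\varepsilon\rceil$. For a probability vector $\lambda$ on these indices, define the loss
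$$c_\lambda(r)=\sum_i\lambda_i\mathbf 1\{r\le x_i-\varepsilon\Lambda\}.$$
Let $\pi_\lambda$ draw a decoder with $\alpha=\varepsilon\delta/4$ and run the greedy policy for $c_\lambda$, with $N$ chosen so that $2Ke\le\delta/4$. For every $\pi$, Theorem 2, Markov's inequality, and Lemma 3 give
$$\sum_i\lambda_i\big[\mathbb P^{\pi_\lambda}(R\le x_i-\varepsilon\Lambda)-\mathbb P^\pi(R\le x_i)\big]\le\delta/2 .$$

List the policies $\pi_\lambda$ for a $\delta/2$-net of the simplex in the $\ell_1$ norm. A grid of size $(1/\delta)^{O(1/\varepsilon)}$ suffices. For every $\lambda$, some listed policy then makes the displayed sum at most $\delta$.

By the minimax theorem, a single mixture $\pi'$ makes every bracket at most $\delta$. For $x\in[0,\Lambda]$, round $x$ down to the grid to obtain the claim. Outside this interval the claim is immediate. ∎
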